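# What Pseudo-Bulk and Moment Summaries Reveal About Expression Densities: Sharp Limits Under Unequal Cell Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The specially designed exponential family (SEF) test of Ye, Qian and Li (2025) compares two groups through the first $p$ sample moments of each individual's cells, and pseudo-bulk methods keep only the first. We show that these summaries also reveal higher moments when cell counts are unequal, and we determine the cost. The setting is count data with known cell counts $m_i\ge2$, arbitrary variation between individuals, and group mean densities with a bounded exponential moment. The effective sample size $\mathcal N_j$ is the least value of $\sum_i q(1/m_i)^2$ over polynomials of degree below $j$ with $q(1)=1$.

For every design, the minimax detectable difference in the first $k$ moments from pseudo-bulk data has order $\min(1,\mathcal N_k^{-1/2})$. The minimax detectable $\ell_1$ distance is $\theta^{(1+o(1))j^*}$ as $j^*=\max\{j:\mathcal N_j\ge1\}$ grows, with an explicit $\theta<1$. Summaries of order $p$ reach $p$ times as many moments. This is optimal when cell counts are evenly spread, under an additional growth condition in the $\ell_1$ case. An example with $p=3$ shows that the moment rate needs some restriction on the design.

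## 1 Introduction

Population-scale single-cell studies usually reduce each individual's cells to a few numbers. Pseudo-bulk analysis keeps the total count of a gene. Ye, Qian and Li (2025), building on Efron and Tibshirani (1996), keep $p$ moments and match them by tilting a pooled carrier density. They motivate this by the failure of pseudo-bulk tests to detect changes of shape, and they note that their own test cannot separate densities sharing $p$ moments. These are statements about particular tests. They leave open how much better the best test using the same summaries can do.

Earlier work on aggregated observations follows three lines. When all observations share one distribution, it can be estimated from sums (Meister, 2007), an idea used for small pools of cells by Bajikar et al. (2014). When clusters have an additive common effect, variation in cluster size separates that effect from individual variation. See Linton and Whang (2002), the closest precedent for our problem, and Graham (2008) for variances. For binary observations the total is sufficient, and the usual target is the distribution of individual means (Tian, Kong and Valiant, 2017; Lee and Kennedy, 2026, who allow unequal numbers of trials). In the SEF setting, each individual has an arbitrary random density, so neither a common shape nor an additive effect can be assumed.

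We determine the limits of moment summaries in that setting. A product of $j$ sample moments has an expectation that is polynomial in $1/m_i$. The value of this polynomial at $1$ is a moment of the group mean density, so it can be estimated by regression on $1/m_i$. Extrapolation in reciprocal sample size is familiar from the jackknife, and its variance is that of classical polynomial extrapolation (Hoel and Levine, 1964).

Our main contribution is the converse. For pseudo-bulk data, we construct alternatives that change the law of an $m$-cell total by an exact multiple of a prescribed polynomial in $1/m$. This gives matching lower bounds for every design, including designs whose cell counts are nearly equal or differ by orders of magnitude. A second construction covers summaries of any order. With evenly spread cell counts of size $m$, detecting a fixed difference in the $k$th moment from $p$ moments per individual takes order $m^{2(\lceil k/p\rceil-1)}$ individuals.

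## 2 Moment Summaries of Multiple Single-Cell Samples

There are two groups, $t=1,2$, each with $n$ individuals. Individual $i$ contributes $m_i\ge2$ cells. The list $(m_1,\dots,m_n)$, called the design, is fixed, known and common to the groups. Densities are taken with respect to counting measure on $\{0,1,2,\dots\}$.

**Assumption 1.** Individuals are independent. In group $t$, the density $f_i^{(t)}$ is drawn from a law $\mathcal D_t$. Given this density, the counts $y_{i1}^{(t)},\dots,y_{im_i}^{(t)}$ are independent draws from it. The group mean density is $f^{(t)}=\mathbb E f_i^{(t)}$.

**Assumption 2.** For fixed $R>1$ and $A>1$, both mean densities belong to
$$
\mathcal F=\Big\{f:\sum_yR^yf(y)\le A\Big\}.
$$

Assumption 1 is the sampling model of Ye, Qian and Li for counts. Assumption 2 covers their Poisson–Gamma model for suitable $R$ and $A$, and it restricts $\mathcal D_t$ only through its mean.

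The *summary of order $p$* of an individual is
$$
T_i=\Big(\sum_cy_{ic},\ \sum_cy_{ic}^2,\ \dots,\ \sum_cy_{ic}^p\Big).
$$
For $p=1$ this is the pseudo-bulk total. Given the carrier, the individual and group SEF coefficients are functions of these summaries. A *test of order $p$* is any test, possibly randomized, that uses only the summaries and the design.

Write $\mu_a(f)=\sum_yy^af(y)$. We measure differences by the $\ell_1$ distance or by
$$
d_k(f,f')=\max_{1\le a\le k}\frac{|\mu_a(f)-\mu_a(f')|}{a!}.
$$
For either choice $d$, the minimax separation $\rho_p(d)$ is the infimum of those $\rho$ for which some test of order $p$ has level $0.05$ under $f^{(1)}=f^{(2)}$ and power $0.95$ under $d(f^{(1)},f^{(2)})\ge\rho$. Both requirements are uniform over Assumptions 1 and 2.

**Remark 2.1 (The carrier).** In our lower bounds, $(f^{(1)}+f^{(2)})/2$ is the same under the null and the alternative. Revealing the limiting SEF carrier therefore does not help. The estimated carrier uses cell-level data, and we do not count it among the summaries.

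## 3 Extrapolation in the Cell Count

### 3.1 Effective Sample Sizes

Define
$$
\mathcal N_j=\min\Big\{\sum_{i=1}^nq(1/m_i)^2:\ \deg q<j,\ q(1)=1\Big\},\qquad j^*=\max\{j:\mathcal N_j\ge1\}. \tag{3.1}
$$
Thus $\mathcal N_j$ is the Christoffel function of the reciprocal cell counts, evaluated at the point corresponding to a single cell.

Fix $c_0>0$. We call a design *spread at scale $m$* if all $m_i\ge m$ and every integer in $[m,2m]$ occurs at least $c_0n/m$ times.

**Proposition 1.**

1. We have $\mathcal N_1=n$ and $\mathcal N_{j+l}\le\mathcal N_j/(l!)^2$. Also, $\mathcal N_j>0$ if and only if there are at least $j$ distinct cell counts.
2. The minimum in (3.1) is attained by a polynomial $q(x)=\prod_{b=1}^{j-1}(x-x_b)/(1-x_b)$ with $0\le x_b\le1/(b+1)$.
3. If the design is spread at scale $m\ge j$, then
$$
\frac{c_0}{2j}\,\frac{n}{(16em)^{2(j-1)}}\le\mathcal N_j\le\frac n{m^{2(j-1)}}.
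$$

### 3.2 Estimates of Higher Moments

Suppose $\mathcal N_j>0$ and $1\le a\le pj$. Write $a=a_1+\dots+a_j$ with $0\le a_l\le p$, and set
$$
U_{ia}=\prod_{l=1}^j\Big(\frac1{m_i}\sum_cy_{ic}^{a_l}\Big).
$$
Within each group, regress $U_{ia}$ on $1,m_i^{-1},\dots,m_i^{-(j-1)}$ by least squares. Let $\widehat\mu_a^{(t)}$ be the fitted value at a cell count of one.

**Proposition 2.** Under Assumption 1, if $\mu_{2a}(f^{(t)})<\infty$, then
$$
\mathbb E\widehat\mu_a^{(t)}=\mu_a(f^{(t)}),\qquad \operatorname{Var}\widehat\mu_a^{(t)}\le\frac{\mu_{2a}(f^{(t)})}{\mathcal N_j}.
$$

This is the usual variance bound for $\mathcal N_j$ independent cells observed directly from the mean density.

## 4 Statistical Inference

### 4.1 Detecting Differences in Moments

Let $j=\lceil k/p\rceil$. When $\mathcal N_j>0$, our test rejects if
$$
\max_{a\le k}\frac{|\widehat\mu_a^{(1)}-\widehat\mu_a^{(2)}|}{a!}>\sqrt{20V},\qquad V=\frac{2A}{\mathcal N_j}\sum_{a=1}^k\Big(\frac2{\log R}\Big)^{2a}. \tag{4.1}
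$$

**Theorem 1 (Moments).** Fix $p$ and $k$, and let $j=\lceil k/p\rceil$. For every design,
$$
\rho_p(d_k)\le C\min(1,\mathcal N_j^{-1/2}).
$$
The reverse bound $\rho_p(d_k)\ge c\min(1,\mathcal N_j^{-1/2})$ holds in both of the following cases:

1. $p=1$ and the design is arbitrary;
2. $p$ is arbitrary and the design is spread at a scale $m\ge k$.

The constants depend only on $p,k,R,A$ and, in case 2, on $c_0$.

The moment hypothesis of the order-$k$ SEF test can therefore be tested from pseudo-bulk totals alone, once there are $k$ distinct cell counts. Cell-level data have effective sample size $\mathcal N_1=n$ for this task, while totals have $\mathcal N_k$.

For spread designs, the cost is not confined to a specially chosen pair of mean densities.

**Theorem 2 (A fixed pair of densities).** Let $f$ and $f'$ be positive on $\{0,\dots,K\}$ and zero elsewhere. Suppose their first unequal moment has order $k>p$, and put $j=\lceil k/p\rceil$. Consider testing
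$$
f^{(1)}=f^{(2)}=(f+f')/2\qquad\text{against}\qquad(f^{(1)},f^{(2)})=(f,f'),
$$
with $\mathcal D_1,\mathcal D_2$ otherwise arbitrary, in designs spread at scale $m\ge k$. The minimax sum of error probabilities over tests of order $p$ tends to $0$ if $n/m^{2(j-1)}\to\infty$. It tends to $1$ if $n/m^{2(j-1)}\to0$.

The next result describes two designs that are not spread.

**Proposition 3.**

1. If all cell counts equal $m\ge2^p$, then two laws $\mathcal D$ can give identically distributed summaries of order $p$ while their mean densities differ in moment $p+1$.
2. Let $p=3$, and let half of the individuals have $m$ cells and half have $2m$. For every sufficiently large $m$, we have $\rho_3(d_7)\le C_mn^{-1/2}$, although $\mathcal N_3=0$.

By part 2, the restriction on the design in case 2 of Theorem 1 cannot simply be removed.

### 4.2 Detecting Differences in the Whole Density

Put $\theta=2R/(1+R^2)<1$. Lemma S1 below shows that exact knowledge of $k$ moments determines a density in $\mathcal F$ to within $\theta^{k+o(k)}$ in $\ell_1$. On this scale, pseudo-bulk data are worth $j^*$ exact moments.

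**Theorem 3 (Densities).** For fixed $p$ and every sequence of designs with $j^*\to\infty$,
$$
\rho_p(\ell_1)\le\theta^{(1+o(1))pj^*}.
$$
The reverse bound $\rho_p(\ell_1)\ge\theta^{(1+o(1))pj^*}$ holds in both of the following cases:

1. $p=1$ and the designs are arbitrary;
2. $p$ is arbitrary and the designs are spread at scale $m$, with $\log\log n\ll\log m\ll\log n$. In this case $j^*\sim\log n/(2\log m)$.

Moreover, $\rho_1(\ell_1)\to0$ if and only if $j^*\to\infty$.

## 5 Application to Cell Count Designs

Let $\bar x$ and $s_x^2$ be the mean and variance, with divisor $n$, of the numbers $1/m_i$. The prediction variance formula for linear regression gives
$$
n/\mathcal N_2=1+(1-\bar x)^2/s_x^2 .
$$
Ye, Qian and Li simulate cell counts uniformly on $\{300,\dots,1000\}$. For that distribution, the ratio is about $2.6\times10^6$. By Theorem 1, no pseudo-bulk test of the second moment avoids this worst-case loss of sample size, apart from a constant that does not depend on the design.

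When the cell counts have unbounded support, the totals eventually determine the entire mean density.

**Corollary 1.** Suppose the $m_i$ are drawn independently from a fixed law on $\{2,3,\dots\}$ with $\Pr(m_i=l)\ge e^{-Cl}$ for all large $l$, such as a shifted negative binomial. Then, in probability over the design,
$$
j^*\sim\frac{\log n}{2\log\log n},\qquad \log\frac1{\rho_1(\ell_1)}\sim\frac{\log(1/\theta)\,\log n}{2\log\log n}.
$$

This separation decreases faster than any power of $1/\log n$, but more slowly than any power of $1/n$.

## 6 Conclusion

With unequal cell counts, the summaries behind an SEF test contain information about moments that the test does not examine. For pseudo-bulk totals, the sequence $\mathcal N_j$ measures that information for every design. For summaries of order $p$ in spread designs, each further block of $p$ moments multiplies the required number of individuals by order $m^2$. The large cost supports recording more moments when cell-level data are available.

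The exact rates for $p\ge2$ in general designs remain open, and Proposition 3 shows that they need a different formula. Our test also depends on the cell counts being unrelated to the individual densities, as in Assumption 1.

## Supplementary Materials

We identify a sequence $G$ with its generating function $G(z)=\sum_yG_yz^y$, and write $\|G\|_R=\sum_yR^y|G_y|$. This norm is submultiplicative. Let $(m)_b=m(m-1)\cdots(m-b+1)$. Unless indicated otherwise, $c$ and $C$ depend only on $p,R,A,c_0$.

### S1 Proofs of Propositions 1 and 2

*Proposition 1.* Clearly $\mathcal N_1=n$. The polynomial $\prod_{b=2}^{l+1}(bx-1)/(b-1)$ equals $1$ at $x=1$. It vanishes at $1/2,\dots,1/(l+1)$ and has modulus at most $1/l!$ at every other $1/m$ with $m\ge2$. Multiplying a minimizer by it gives $\mathcal N_{j+l}\le\mathcal N_j/(l!)^2$.

If there are fewer than $j$ distinct counts, place roots at their reciprocals and the remaining roots at $0$. This proves $\mathcal N_j=0$ and part 2 in that case.

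Otherwise the quadratic form in (3.1) is positive definite, so $\mathcal N_j>0$. The minimizer satisfies
$$
\sum_i(1-1/m_i)\,q(1/m_i)\,g(1/m_i)=0\qquad(\deg g\le j-2).
$$
It is therefore an orthogonal polynomial of degree $j-1$ for a positive measure on the points $1/m_i$. Its zeros are real and simple, lie strictly inside the convex hull of the support, and are separated by support points (Szegő, 1975, Sections 3.3 and 3.41). The $b$th largest zero thus lies below at least $b$ of the numbers $1/2,1/3,\dots$, so it is at most $1/(b+1)$.

For part 3, the choice $q=x^{j-1}$ gives the upper bound. For the lower bound, take $j$ integers in $[2,M]$ in arithmetic progression with step $g$, and interpolate at their reciprocals. The Lagrange polynomial with index $a\in\{0,\dots,j-1\}$ has modulus at most $(M^2/g)^{j-1}/\{a!(j-1-a)!\}$ at $1$. Since $q(1)=1$, one of these integers, say $m'$, satisfies
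$$
|q(1/m')|\ge(j-1)!\,\{g/(2M^2)\}^{j-1}. \tag{S1}
$$
With $M=2m$ and $g=\lfloor m/j\rfloor\ge m/(2j)$, the right side is at least $(16em)^{-(j-1)}$. The interval $[m,2m]$ contains $g$ disjoint such progressions, and each integer occurs at least $c_0n/m$ times. ∎

*Proposition 2.* Expand $U_{ia}$ and group the terms according to which cell indices coincide:
$$
\mathbb EU_{ia}=\sum_{\mathcal P}\frac{(m_i)_{|\mathcal P|}}{m_i^j}\ \mathbb E\prod_{B\in\mathcal P}\mu_{\sum_{l\in B}a_l}(f_i).
$$
Here $\mathcal P$ ranges over partitions of $\{1,\dots,j\}$. The right side is a polynomial in $1/m_i$ of degree below $j$, with coefficients independent of $i$. At $m_i=1$ only the one-block partition remains, giving $\mu_a(f^{(t)})$.

The least squares prediction is $\sum_i\alpha_iU_{ia}$, where $\alpha$ is the Riesz representer of $q\mapsto q(1)$ for the norm in (3.1). It is therefore unbiased, and $\sum_i\alpha_i^2=1/\mathcal N_j$. Hölder's inequality gives $U_{ia}^2\le m_i^{-1}\sum_cy_{ic}^{2a}$, which proves the variance bound. ∎

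### S2 From Moments to Densities

The following lemma uses a standard conformal mapping argument. Related arguments appear in Polyanskiy, Suresh and Wu (2017).

**Lemma S1.** Let $k\ge1$.

1. For $f,f'\in\mathcal F$, we have $\|f-f'\|_1\le C^kd_k(f,f')+Ck\theta^k$.
2. There is a real polynomial $H$ of degree at most $Ck$, divisible by $(z-1)^k$, with $\|H\|_R\le1$ and $|H(-1)|\ge c\theta^k/k$.

*Proof.* The map $\psi(z)=R(z-1)/(R^2-z)$ takes $|z|<R$ onto the unit disc, with $\psi(1)=0$. On $|z|=1$,
$$
|\psi(z)|^2=\frac{R^2|z-1|^2}{(R^2-1)^2+R^2|z-1|^2}\le\theta^2,
$$
with equality at $z=-1$.

For part 1, put $\Delta=f-f'$ and $\Delta(\psi^{-1}(w))=\sum_{l\ge1}g_lw^l$. Cauchy's estimate gives $|g_l|\le2A$. The coefficients with $l\le k$ agree with those of
$$
\sum_{a=1}^k\frac{\mu_a(\Delta)}{a!}\{\log\psi^{-1}(w)\}^a.
$$
Choose $r_0<1$ such that $|\log\psi^{-1}(w)|\le1/2$ for $|w|\le r_0$. The displayed sum is bounded by $d_k$ there, so $|g_l|\le d_kr_0^{-l}$ for $l\le k$. Consequently
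$$
\max_y|\Delta_y|\le\max_{|z|=1}|\Delta(z)|\le kr_0^{-k}d_k+C\theta^k.
$$
Use this for $y<k$. The remaining terms sum to at most $2AR^{-k}\le2A\theta^k$.

For part 2, the function $\psi(R\zeta)^k$ has modulus $1$ and derivative $O(k)$ on $|\zeta|=1$. Parseval's identity and Cauchy–Schwarz give $\|\psi^k\|_R\le Ck$.

Write $\psi^k=(z-1)^kG$, where $G=R^k(R^2-z)^{-k}$ has positive coefficients. Truncating $G$ at degree $K'$ changes $\psi^k$ by at most $(R+1)^kG(R^{3/2})R^{-K'/2}$ in $\|\cdot\|_R$. This is at most $\theta^k/2$ when $K'$ is a sufficiently large multiple of $k$. Normalizing the resulting polynomial gives $H$. ∎

### S3 Upper Bounds

Since $y^a/a!\le(2/\log R)^aR^{y/2}$, Proposition 2 shows that the statistic in (4.1) estimates $d_k(f^{(1)},f^{(2)})$ with mean squared error at most $V$. By Markov's inequality, the test has level $0.05$ and has power $0.95$ when $d_k>2\sqrt{20V}$. As $d_k$ is bounded on $\mathcal F$, the upper bound in Theorem 1 follows.

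The first assertion of Theorem 2 follows from $\operatorname{Var}\widehat\mu_k^{(t)}\le K^{2k}/\mathcal N_j$ and Proposition 1(3).

Taking $k=pj$ and applying Lemma S1(1) gives
$$
\rho_p(\ell_1)\le C^{j}\mathcal N_j^{-1/2}+Cj\theta^{pj}. \tag{S2}
$$
Put $l^*=\lceil j^*/\sqrt{\log j^*}\rceil$, so that
$$
l^*=o(j^*),\qquad\log(l^*!)\sim j^*\sqrt{\log j^*}. \tag{S3}
$$
For $j=j^*-l^*$, Proposition 1(1) gives $\mathcal N_j\ge(l^*!)^2$. The first term of (S2) is then negligible, which proves the upper bound in Theorem 3.

### S4 Lower Bounds for Pseudo-Bulk Data

For each lower bound on $\rho_p$, it suffices to find a null and an alternative whose summary laws are within total variation distance $1/2$.

**Lemma S2.** Let $H$ be a real polynomial divisible by $(z-1)^k$ with $\|H\|_R\le1$. For $0<\delta\le1$, put
$$
\gamma=\frac2{\delta(R-1)},\qquad\eta=\tfrac12\min(1,A-1)\,e^{-Rk\delta-2}.
$$
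For every design and every $0<s\le\eta k^{-\gamma-2}$, there are laws $\mathcal D_0,\mathcal D_+,\mathcal D_-$ with means $f_0,f_+,f_-\in\mathcal F$ such that:

1. $f_\pm(z)=f_0(z)\pm sH(z)\Phi(z)$, where $\Phi$ is an entire probability generating function with $\Phi(-1)\ge e^{-2k\delta-4}$;
2. the laws of all pseudo-bulk totals under $(\mathcal D_0,\mathcal D_0)$ and $(\mathcal D_+,\mathcal D_-)$ are within total variation distance $sk\gamma^{k-1}\sqrt{\mathcal N_k/\eta}$.

*Proof. Step 1: a compound Poisson family.* For $0\le l<k$, let $H_l=H/(z-1)^l$ and $\omega_l=(R-1)^l/k$. Each $H_l$ vanishes at $1$. If $G(1)=0$, then
$$
\frac{G(z)}{z-1}=\sum_yG_y(1+z+\dots+z^{y-1}),
$$
so $\|G/(z-1)\|_R\le\|G\|_R/(R-1)$. Hence $\sum_l\omega_l\|H_l\|_R\le1$.

For $\lambda\in[0,k\delta]$ and $\epsilon\in[-1,1]^k$, define
$$
\phi(z)=\exp\Big\{\lambda(z-1)+\sum_{l=0}^{k-1}\omega_l\sum_{y\ge1}\big(|H_{l,y}|+\epsilon_lH_{l,y}\big)(z^y-1)\Big\}.
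$$
All jump rates are nonnegative, so $\phi$ is a probability generating function. It satisfies
$$
\phi(R)\le e^{Rk\delta+2},\qquad\phi(-1)\ge e^{-2k\delta-4}.
$$
The total of $m$ cells from this density has generating function $\phi^m$, and
$$
\omega_l^{-1}\partial_{\epsilon_l}\partial_\lambda^l\phi^m=m^{l+1}H\phi^m. \tag{S4}
$$

*Step 2: cancellation.* Let $\epsilon$ be uniform on $[-1,1]^k$. Independently, let $\lambda$ be a sum of $k$ independent uniform variables on $[0,\delta]$. Define $\sigma_l$ on smooth functions by
$$
\int F\,d\sigma_l=\omega_l^{-1}\,\mathbb E\,\partial_{\epsilon_l}\partial_\lambda^lF(\lambda,\epsilon).
$$
Integrating each derivative against one uniform variable turns it into a difference quotient. Thus $\sigma_l$ is a signed measure on the parameter set, with total mass $0$ and variation norm at most $\omega_l^{-1}(2/\delta)^l=k\gamma^l$.

Let $q(x)=\sum_{l=0}^{k-1}q_lx^{k-1-l}$ be the minimizer for $\mathcal N_k$ in Proposition 1(2), and put $\sigma=\sum_lq_l\sigma_l$. Then
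$$
\|\sigma\|\le k\prod_{b=1}^{k-1}\frac{1+\gamma x_b}{1-x_b}\le k^{\gamma+2}.
$$
By (S4), for every integer $m\ge1$,
$$
\int\phi^m\,d\sigma=m^kq(1/m)\,H\,\mathbb E\phi^m=q(1/m)\int\phi^m\,d\sigma_{k-1}. \tag{S5}
$$

*Step 3: the hypotheses.* Let $\mathcal D_0$ place the measure
$$
s|\sigma|+\frac{\eta}{k\gamma^{k-1}}|\sigma_{k-1}|
$$
on the compound Poisson family. Its mass is at most $2\eta$. Put the remaining mass on the density concentrated at $0$, and set $\mathcal D_\pm=\mathcal D_0\pm s\sigma$.

These are probability laws. Their mean generating functions at $R$ are at most $1+2\eta e^{Rk\delta+2}\le A$. Taking $m=1$ in (S5) proves part 1 with $\Phi=\mathbb E\phi$.

Let $P_0,P_\pm$ be the laws of an $m$-cell total, and let $Q$ be the signed law obtained by mixing over $\sigma_{k-1}$. By (S5), $P_\pm-P_0=\pm sq(1/m)Q$. Also, $\|Q\|_1\le k\gamma^{k-1}$ and $|Q|\le(k\gamma^{k-1}/\eta)P_0$. Therefore
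$$
\chi^2(P_\pm\,\|\,P_0)\le s^2q(1/m)^2k^2\gamma^{2(k-1)}/\eta.
$$
Bound each Kullback–Leibler divergence by $\chi^2$, sum over both groups, and apply Pinsker's inequality. ∎

*Theorem 1, case 1.* Take $H=(z-1)^k/(R+1)^k$, $\delta=1$ and $s=c_k\min(1,\mathcal N_k^{-1/2})$. For small $c_k$, the total variation distance is at most $1/2$. The first $k-1$ moments of $f_+$ and $f_-$ agree, and $d_k(f_+,f_-)=2s/(R+1)^k$. ∎

*Theorem 3, case 1.* Take $k=j^*+1+l^*$, so that $\mathcal N_k\le(l^*!)^{-2}$. Use the polynomial in Lemma S1(2), with $\delta=1/\log k$ and $s=\eta k^{-\gamma-2}$. Both $\eta$ and $s$ are $e^{-o(k)}$.

The total variation distance is at most $e^{O(k\log\log k)}/l^*!$, which tends to $0$ by (S3). Meanwhile,
$$
\|f_+-f_-\|_1\ge2s|H(-1)|\Phi(-1)\ge\theta^ke^{-o(k)}. \tag{S6}
$$
This proves the lower bound.

If $j^*$ is bounded along a subsequence, use the construction for Theorem 1 with $k=j^*+1$. Since $\mathcal N_k<1$, the first inequality in (S6) bounds $\rho_1(\ell_1)$ away from zero. This proves the last assertion of Theorem 3. ∎

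*Corollary 1.* Fix a sufficiently large $l_0$. With probability tending to one, every integer between $l_0$ and $l_0+\log n/\log\log n$ occurs $n^{1-o(1)}$ times. For $j\le\log n/\log\log n$, inequality (S1) with $g=1$ and Proposition 1(1) then give
$$
n^{1-o(1)}j^{-2j}e^{-O(j)}\le\mathcal N_j\le n/\{(j-1)!\}^2.
$$
Hence $j^*\sim\log n/(2\log\log n)$, and Theorem 3 applies. ∎

### S5 Lower Bounds for Summaries of Any Order

**Lemma S3.** Let $K\ge p$, $j\ge1$ and $0<\eta<1$. Let $u$ be uniform on $\{0,\dots,p\}$. Suppose that $r\ge0$ and $v$ are supported on $\{0,\dots,K\}$ and that, for some $B>0$,
$$
\sum_yr_y=1-\eta,\qquad|v|\le B(r-|v|),\qquad\sum_yv_yy^a=0\quad(0\le a\le p(j-1)).
$$
There are laws $\mathcal D_\epsilon$, $|\epsilon|\le1$, with means $\eta u+r+\epsilon v$ and the following property. If all $m_i\ge m$, the order-$p$ summaries under $(\mathcal D_0,\mathcal D_0)$ and $(\mathcal D_\epsilon,\mathcal D_{-\epsilon})$ are within total variation distance
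$$
|\epsilon|\,B\,\frac{\sqrt n}{m^{j-1}}\Big(\frac{C_pj^2K^p}{\eta}\Big)^j.
$$

*Proof.* Assume $v\ne0$. Give an individual the density $\eta\pi+r+\epsilon v$, where $\pi$ is Dirichlet on $\{0,\dots,p\}$ with all parameters $4j+1$. Equivalently, each cell is *ordinary* with probability $\eta$ and is drawn from $\pi$. Otherwise it is *marked* and is drawn from $(r+\epsilon v)/(1-\eta)$.

Consider one individual with $m'$ cells. The complete-data score for $\epsilon$ is the sum of $g(y_c)$ over marked cells, where $g=v/(r+\epsilon v)$ and $|g|\le B$. By exchangeability, the score of $T$ is
$$
m'\,\mathbb E\big[g(y_1)\mathbf 1\{\text{cell 1 is marked}\}\mid T\big].
$$
Condition further on the set of marked cells and on their values, except for $y_1$. Call the resulting conditional expectation $Z$. By Jensen's inequality, the Fisher information in $T$ is at most $m'^2\,\mathbb EZ^2$.

Suppose cell 1 is marked, since otherwise $Z=0$. Let $N=(N_0,\dots,N_p)$ be the histogram of the ordinary cells. Given their number, its probability is proportional to
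$$
W(N)=\prod_{b=0}^p\prod_{a=1}^{4j}(N_b+a).
$$
Let $L(y)=(L_0(y),\dots,L_p(y))$ be the Lagrange basis for the nodes $0,\dots,p$. For $y\in\{0,\dots,K\}$, its entries are integers that sum to $1$ and have modulus at most $K^p$. Under our conditioning, observing $T$ is equivalent to observing $N+L(y_1)$.

For the realized $N$ and $y_1$, put
$$
h(y)=L(y_1)-L(y),\qquad w_y(\zeta)=\frac{W(N+\zeta h(y))}{W(N)},\qquad\Lambda=\frac{1+\min_bN_b}{16j(p+1)K^p}.
$$
If $\Lambda\ge1$, every $N+h(y)$ is a valid histogram with the same total as $N$. Bayes' formula gives
$$
Z=\frac{\sum_yv_yw_y(1)}{\sum_y(r_y+\epsilon v_y)w_y(1)}.
$$

Each $w_y$ is a product of factors $1+\beta\zeta$ with $\sum|\beta|\le1/(2\Lambda)$. Thus $w_y(1)\ge1/2$, and $|w_y(\zeta)|\le2$ for $|\zeta|\le\Lambda$. The coefficient of $\zeta^a$ in $w_y$ is a polynomial in $y$ of degree at most $pa$. Hence $\sum_yv_yw_y(\zeta)$ vanishes to order $j$ at $0$.

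By Schwarz's lemma, the numerator of $Z$ has modulus at most $2\|v\|_1\Lambda^{-j}$. The denominator is at least $\|v\|_1/(2B)$. Therefore
$$
|Z|\le4B\Lambda^{-j}.
$$
This also holds when $\Lambda<1$, because $|Z|\le B$.

Given $\pi$ and that cell 1 is marked, $N_b$ is binomial with parameters $m'-1$ and $\eta\pi_b$. It follows that
$$
\mathbb E(N_b+1)^{-2j}\le\mathbb E\frac{(2j)!}{(N_b+1)\cdots(N_b+2j)}\le\frac{(2j)!\,\mathbb E\pi_b^{-2j}}{(m'\eta)^{2j}}.
$$
The beta integral gives $\mathbb E\pi_b^{-2j}\le\{2(p+1)\}^{2j}$. The Fisher information is consequently at most
$$
B^2m'^{\,2-2j}(C_pj^2K^p/\eta)^{2j}.
$$
Sum over individuals. The $\ell_1$ norm of the derivative of the joint law is at most the square root of its Fisher information. Integrating in $\epsilon$ completes the proof. ∎

*Theorem 2.* Let $\beta=\min_{y\le K}\min\{f(y),f'(y)\}$. Apply Lemma S3 with
$$
\eta=\beta/2,\qquad v=(f-f')/2,\qquad r=(f+f')/2-\eta u,\qquad B=2/\beta.
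$$
The moment condition holds because $p(j-1)<k$. The total variation distance tends to zero when $n/m^{2(j-1)}\to0$. ∎

For the next two proofs, start with a polynomial $H$ satisfying $H(1)=0$ and $\|H\|_R\le1$. Set $v=\eta H$, and let $r$ be $2|v|$ plus enough mass at $0$ to total $1-\eta$. For a sufficiently small constant $\eta$, this is possible with $B=1$. All the means lie in $\mathcal F$, since their $\|\cdot\|_R$ norms are at most $1+\eta(R^p+3)$.

*Theorem 1, case 2.* Use $H=(z-1)^k/(R+1)^k$, $K=\max(k,p)$ and $\epsilon=c_k\min(1,m^{j-1}/\sqrt n)$. For small $c_k$, Lemma S3 bounds the total variation distance by $1/2$. The separation is $d_k=2\epsilon\eta/(R+1)^k$. Proposition 1(3) gives the claim. ∎

*Theorem 3, case 2.* Put $J=\log n/(2\log m)$. Then $J\to\infty$ and $\log J=o(\log m)$, so Proposition 1(3) gives $j^*\sim J$.

Fix $\xi>0$, and take $j=\lceil(1+\xi)J\rceil$ and $k=pj$. Use the polynomial in Lemma S1(2), with $K\le Cj$ and $\epsilon=1$. The total variation distance is at most
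$$
m^{J+1-j}(Cj^{p+2})^j\longrightarrow0.
$$
The two mean densities are at $\ell_1$ distance at least $2\eta|H(-1)|\ge c\theta^{pj}/j$. Letting $\xi\downarrow0$ proves the result. ∎

### S6 Proof of Proposition 3

*Part 1.* Consider densities on $\{0,\dots,p+1\}$. The multinomial probabilities of the $m$-cell histograms are linearly independent functions on the simplex. A small bounded perturbation of the uniform law on the simplex can therefore move probability from one histogram to another while fixing all the others.

Since $m\ge2^p$, we can choose two histograms whose difference is $\big((-1)^y\binom{p+1}y\big)_y$. They have the same first $p$ power sums and different power sums of order $p+1$.

*Part 2.* Proposition 2 handles the first six moments. For the seventh, put $Q(x)=ux+vx^2+wx^3$ and $e^{Q(x)}=1+\sum_{a\ge1}h_ax^a$. The coefficient of $x^7$ in $\prod_{c\le m}e^{Q(xy_c)}$ is a polynomial in the order-3 summary. Its mean, given the individual's density, is
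$$
\sum_{\lambda\vdash7}\frac{(m)_{\#\lambda}}{\operatorname{aut}\lambda}\,h_\lambda\mu_\lambda. \tag{S7}
$$
Here $\lambda$ is an integer partition with $\#\lambda$ parts, and $h_\lambda$ and $\mu_\lambda$ are products over those parts. The number $\operatorname{aut}\lambda$ is the product of the factorials of their multiplicities.

We claim that, for large $m$, the expressions (S7) for sizes $m$ and $2m$ span all the monomials $\mu_\lambda$ as $u,v,w$ vary. Then $\mu_7$ is a sum of expectations of two fixed polynomials in the summaries. Sample averages estimate it with variance at most $C_m/n$, and the argument in Section S3 finishes the proof.

Suppose the claim fails for infinitely many $m$. For each such $m\ge7$, there is a unit vector $(g_\lambda)$ satisfying
$$
\sum_\lambda g_\lambda h_\lambda=0,\qquad\sum_\lambda g_\lambda\frac{(m)_{\#\lambda}}{(2m)_{\#\lambda}}h_\lambda=0
$$
for all $u,v,w$. A subsequential limit gives a nonzero polynomial $G$ of weight $7$, where $h_a$ has weight $a$, such that $G(h)=G(h/2)=0$ for all $u,v,w$.

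Use the triangular change of coordinates $\sum_a\kappa_ax^a=\log(1+\sum_ah_ax^a)$. The first identity says that $G$ vanishes when $\kappa_4=\dots=\kappa_7=0$. Thus
$$
G=\sum_{a=4}^7\kappa_aG_a(\kappa_1,\kappa_2,\kappa_3),
$$
where $G_a$ has weight $7-a$.

In the second identity, replace $Q$ by $2Q$. The coordinates of $h/2$ are then the coefficients of $Q+\log\cosh Q$. The first three are $u$, $v+u^2/2$ and $w+uv$, and the others are
$$
\begin{aligned}
\kappa_4&=\tfrac12v^2+uw-\tfrac1{12}u^4,&\kappa_5&=vw-\tfrac13u^3v,\\
\kappa_6&=\tfrac12w^2-\tfrac12u^2v^2-\tfrac13u^3w+\tfrac1{45}u^6,\qquad&\kappa_7&=-\tfrac13uv^3-u^2vw+\tfrac2{15}u^5v.
\end{aligned}
$$
The second identity therefore gives a nontrivial linear relation among
$$
uv\kappa_4,\ u^2\kappa_5,\ \kappa_7\qquad\text{and}\qquad u\kappa_6,\ v\kappa_5,\ w\kappa_4,\ u^3\kappa_4.
$$
The first three are odd in $v$, and their coefficients on $(uv^3,u^2vw,u^5v)$ have determinant $-1/60$. The last four are even in $v$, and their coefficients on $(uw^2,v^2w,u^3v^2,u^4w)$ have determinant $7/16$. All seven are linearly independent, a contradiction. ∎
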